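# Worst-case efficiency of the generalized trimmed mean for the linear regression with symmetric AR(1) errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the asymptotic efficiency of the generalized $\alpha$-trimmed mean relative to the ordinary one in the linear regression with AR(1) errors. Over regular symmetric innovation densities and bounded designs, the least efficiency has exact order $\alpha+\rho^2$ for $0<\alpha\le 1/3$ and $0<|\rho|<1$. Its infimum over $\rho$ is positive if and only if $\alpha\le1/3$. This infimum never exceeds $\alpha/2$. It equals $\alpha/2$ for $\alpha\le10^{-5}$, and for $\alpha\le0.05$ when $\rho$ is restricted to $|\rho|\le0.05$. For unimodal innovations the efficiency stays away from zero as long as $\alpha$ stays away from $1/2$.

## 1. Introduction

The case for generalized least squares rests on Aitken's theorem: transforming a regression so that its errors become uncorrelated never increases the covariance matrix of the least-squares estimator. Consider the model

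$$y_i=x_i'\beta+\epsilon_i,\qquad \epsilon_i=\rho\epsilon_{i-1}+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $|\rho|<1$, the $\epsilon_i$ are stationary and the innovations $e_i$ are i.i.d. Lai, Thompson and Chen (2004) proposed to apply the trimmed mean of Koenker and Bassett (1978) after the transformation of Cochrane and Orcutt (1949). The asymptotic covariance matrix of their generalized trimmed mean (GTM) is a scalar multiple of that of generalized least squares. They did not compare it with the ordinary trimmed mean (OTM), computed from the untransformed data. We ask how far their theory can be extended toward an inequality

$$V_O\ \succeq\ \kappa\,V_G\tag{1.2}$$

between the asymptotic covariance matrices of the OTM and the GTM, valid for all designs and all symmetric innovations. Without trimming, Aitken's theorem gives $\kappa=1$.

Particular cases have been studied. Gastwirth and Rubin (1975) showed that nonnegative correlation in a Gaussian process raises the efficiency of trimmed means relative to the mean. This already implies that $\kappa=1$ fails under trimming. Lee and Martin (1986) compared ordinary and innovation-based location M-estimates for specific error models. They found the ordinary ones adequate under weak dependence but possibly inefficient under stronger dependence. Fried and Gather (2004) examined when prewhitening helps the repeated median, and Qiu, Chen and Chen (2026) showed that it can hurt in errors-in-variables regression. We know of no earlier bound of the form (1.2).

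The model for our question is Bickel (1965). For independent symmetric errors, he proved that the least efficiency of the $\alpha$-trimmed mean relative to the mean is $(1-2\alpha)^2$. This tends to one as $\alpha\to0$, and one might expect the same of $\kappa$. In fact the best constant in (1.2) tends to zero, and equals $\alpha/2$ for small $\alpha$. It is positive up to and including $\alpha=1/3$, and zero beyond. The worst cases occur under weak autocorrelation.

Section 2 defines the estimators and the efficiency, and Section 3 states the bounds. The regularity conditions and all proofs are in the Appendix.

## 2. Ordinary and generalized trimmed means

Fix $0<\alpha<1/2$. For $0<u<1$, a regression quantile $\hat\beta(u)$ is a minimizer over $b\in\mathbb R^p$ of $\sum_i(y_i-x_i'b)\{u-I(y_i\le x_i'b)\}$.

**Definition 2.1.** Let $a_i=I\{x_i'\hat\beta(\alpha)\le y_i\le x_i'\hat\beta(1-\alpha)\}$. The OTM is

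$$L_O=\Big(\sum_i a_ix_ix_i'\Big)^{-1}\sum_i a_ix_iy_i .$$

The GTM, $L_G$, is the same statistic computed from the responses $y_i-\rho y_{i-1}$ and the regressors $z_i=x_i-\rho x_{i-1}$, $i\ge2$, together with the first observation multiplied by $(1-\rho^2)^{1/2}$.

Thus the GTM is given the true $\rho$. Lai et al. (2004, Theorem 3.6) assert the same limit law for their pseudo-generalized version, which uses a root-$n$ consistent estimate of $\rho$. Our bounds carry over wherever that equivalence holds, and our proofs do not use it.

**Definition 2.2.** Let $V_O$ and $V_G$ be the asymptotic covariance matrices of $n^{1/2}(L_O-\beta)$ and $n^{1/2}(L_G-\beta)$. The guaranteed efficiency of the GTM is

$$\kappa(\alpha,\rho)=\inf\frac{a'V_Oa}{a'V_Ga},$$

where the infimum is over $a\neq0$ and over the symmetric innovation densities and bounded designs satisfying (a1)–(a2) of the Appendix. We put $\kappa(\alpha)=\inf_{|\rho|<1}\kappa(\alpha,\rho)$. We write $\kappa_u(\alpha)$ for the same infimum over unimodal densities only.

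## 3. Efficiency theory of the GTM

Conditions (a1)–(a2) are in force throughout. Define $q$ and $c$ by

$$P(|e|>q)=P(|\epsilon|>c)=2\alpha .$$

Let $\psi_c(y)=\max\{-c,\min(y,c)\}$, $A=E\psi_q(e)^2$ and $\gamma_k=E\psi_c(\epsilon_0)\psi_c(\epsilon_k)$. Let $R_k=\lim n^{-1}\sum_i x_ix_{i+k}'$ and $Q=\lim n^{-1}\sum_i z_iz_i'$.

**Lemma 3.1.** *Both estimators are asymptotically normal and centered at $\beta$, with*

$$V_G=\frac{A}{(1-2\alpha)^2}\,Q^{-1},\qquad V_O=\frac1{(1-2\alpha)^2}\,R_0^{-1}\Big(\sum_{k\in\mathbb Z}\gamma_kR_k\Big)R_0^{-1}.$$

The first formula is that of Ruppert and Carroll (1980) for the transformed model. It corresponds to Corollary 3.4 of Lai et al. (2004), except that the clipping point is the quantile $q$ of the innovation itself and not a rescaled quantile. We include a proof covering both estimators. The main result is the following.

**Theorem 3.2.** *Let $0<\alpha<1/2$ and $0<|\rho|<1$.*

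*(i) $\kappa(\alpha,\rho)\le\min\{1,\ (\sqrt{\alpha/2}+3|\rho|)^2\}$.*

*(ii) If $\alpha>1/3$, then $\kappa(\alpha,\rho)=O(\rho^2)$ as $\rho\to0$.*

*(iii) If $\alpha\le1/20$, then $\kappa(\alpha,\rho)\ge\rho^2/500$. If also $|\rho|\le1/20$, then $\kappa(\alpha,\rho)\ge\alpha/2$.*

*(iv) There is an absolute constant $c_0>0$ such that $\kappa(\alpha,\rho)\ge c_0$ for $1/20\le\alpha\le1/3$.*

Combining the four parts gives two corollaries.

**Corollary 3.3.** *Uniformly over $0<\alpha\le1/3$ and $0<|\rho|<1$, the ratio $\kappa(\alpha,\rho)/(\alpha+\rho^2)$ lies between two positive absolute constants. Moreover, $\kappa(\alpha)>0$ if and only if $\alpha\le1/3$.*

**Corollary 3.4.** *For every $\alpha$, $\kappa(\alpha)\le\alpha/2$. For $\alpha\le10^{-5}$, $\kappa(\alpha)=\alpha/2$. For $\alpha\le1/20$, $\inf_{|\rho|\le1/20}\kappa(\alpha,\rho)=\alpha/2$.*

With 5% trimming and $|\rho|\le0.05$, for example, the transformation can multiply an asymptotic variance by any factor less than 40, and never by more than 40. The value $10^{-5}$ comes from solving $(1/20)^2/500=\alpha/2$ and is not optimized. We do not know the largest $\alpha$ for which $\kappa(\alpha)=\alpha/2$.

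The source of the loss can be seen in the location model with $\rho$ slightly negative. An innovation of size $c/|\rho|$ contributes $c$ to the sum of the $\psi_c(\epsilon_i)$, and its echo in the next observation contributes about $-c$. The two cancel unless another large innovation follows at once. The transformation removes the echo, and with it the cancellation. The variances are then about $(2\alpha)^2c^2$ and $2\alpha q^2$, and $q$ can be as large as $2c$.

The least favorable law depends on $\rho$. This is why the bounds do not tend to $\kappa(\alpha,0)=1$ as $\rho\to0$. That law is also multimodal, and under unimodality both the decay as $\alpha\to0$ and the threshold $1/3$ disappear.

**Theorem 3.5.** *For every $\bar\alpha<1/2$, $\inf_{0<\alpha\le\bar\alpha}\kappa_u(\alpha)>0$. For every $\alpha$, $\kappa_u(\alpha)\le(1+4\alpha)/3<1$.*

## Appendix

The conditions are as follows.

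(a1) The innovations have finite variance and a symmetric, bounded, continuous and everywhere positive density $f$.

(a2) The $x_i$ are nonrandom and bounded, with first element 1. The limits $R_k$, $k\ge0$, exist and $R_0$ is positive definite. We put $R_{-k}=R_k'$.

We write $\tau=2\alpha$ and use $\tau q^2\le A\le q^2$ without comment.

**Proof of Lemma 3.1.** The density $g$ of $\epsilon_i$ is bounded, continuous and positive. If $\phi$ has total variation $\|\phi\|_{TV}$, then $y\mapsto E\phi(y+e)$ is Lipschitz with constant $\|f\|_\infty\|\phi\|_{TV}$. Hence, for $k\ge1$,

$$|\mathrm{Cov}(\chi(\epsilon_0),\phi(\epsilon_k))|\le C|\rho|^k\,\|\chi(\epsilon_0)\|_2\,\|\phi\|_{TV}.\tag{A.1}$$

Let $\xi=\pm c$ be the $u$-quantile of $\epsilon$, where $u\in\{\alpha,1-\alpha\}$. By the identity of Knight (1998), moving $b$ from $\beta+(\xi,0,\dots,0)'$ by $n^{-1/2}t$ changes the quantile objective by

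$$-n^{-1/2}\sum_i t'x_i\{u-I(\epsilon_i<\xi)\}+\sum_i\int_0^{x_i't/\sqrt n}\{I(\epsilon_i\le\xi+s)-I(\epsilon_i\le\xi)\}\,ds .$$

The first term is linear in $t$, with an $O_p(1)$ coefficient by (A.1). The mean of the second tends to $g(\xi)t'R_0t/2$. Its summands have $L^2$ norm $O(n^{-3/4})$ and total variation $O(n^{-1/2})$, so its variance tends to zero. By the convexity lemma (Pollard, 1991), the regression quantiles are root-$n$ consistent.

Put $l_i=x_i'(\hat\beta(\alpha)-\beta)$ and $h_i=x_i'(\hat\beta(1-\alpha)-\beta)$. Then $D=\max_i(|l_i+c|,|h_i-c|)=O_p(n^{-1/2})$. When $D<c$,

$$a_i\epsilon_i=\psi_c(\epsilon_i)+cI(\epsilon_i<l_i)-cI(\epsilon_i>h_i)+r_i,\qquad |r_i|\le D\,I\big(\big||\epsilon_i|-c\big|\le D\big).$$

Since $g$ is bounded, $\sum_i|r_i|=O_p(1)$. Almost surely at most $p$ residuals of a regression quantile vanish. The subgradient conditions therefore show that $\sum_ix_iI(\epsilon_i<l_i)$ and $\sum_ix_iI(\epsilon_i>h_i)$ both equal $\alpha\sum_ix_i+O(1)$. Also, (A.1) gives $n^{-1}\sum_ia_ix_ix_i'\to(1-\tau)R_0$ in probability. Thus

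$$n^{1/2}(L_O-\beta)=(1-\tau)^{-1}R_0^{-1}\,n^{-1/2}\sum_ix_i\psi_c(\epsilon_i)+o_p(1).$$

Replacing $\psi_c(\epsilon_i)$ by the $m$-dependent variable $\psi_c(\epsilon_i-\rho^m\epsilon_{i-m})$ leaves errors whose lag-$k$ covariances are $O(|\rho|^{\max(k,m)})$. Asymptotic normality follows from the $m$-dependent central limit theorem.

For the GTM, apply the same argument to the transformed model. Its errors are the $e_i$, its first regressor is the constant $1-\rho$, and its first row is negligible. ∎

### A.1. Reduction to a spectral inequality

For $|\zeta|=1$, let

$$S(\zeta)=\sum_{k\in\mathbb Z}\gamma_k\zeta^k,\qquad T(\zeta)=|1-\rho\zeta|^2S(\zeta).$$

**Lemma A.1.** *If $T\ge\kappa A$ on the unit circle, where $\kappa\ge0$, then $V_O\succeq\kappa V_G$ for every design. For the design $x_i=(1,(-1)^i)'$, the two coordinates have efficiencies $T(1)/A$ and $T(-1)/A$.*

**Proof.** By Herglotz's theorem, $R_k=\int\zeta^kdM$ for a nonnegative definite matrix measure $M$, as in Grenander and Rosenblatt (1957). With $h=|1-\rho\zeta|^2$, we have $Q=\int h\,dM$ and $\sum\gamma_kR_k=\int S\,dM$. The block matrix $\int\begin{pmatrix}h&1\\1&1/h\end{pmatrix}\otimes dM$ is nonnegative definite. Its Schur complement gives $\int h^{-1}dM\succeq R_0Q^{-1}R_0$, which proves the first claim. For the second, $R_k=\mathrm{diag}(1,(-1)^k)$. ∎

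Replacing $\epsilon_i$ by $(-1)^i\epsilon_i$ changes $\rho$ to $-\rho$ and $T(\zeta)$ to $T(-\zeta)$. **From now on, $0<\rho<1$.**

For $x\ge0$, define

$$\bar\psi(x,y)=\tfrac12\{\psi_c(x+y)+\psi_c(x-y)\}=\tfrac12\int_{y-x}^{y+x}I(|v|\le c)\,dv .$$

This function is nondecreasing in $x$ and nonincreasing in $|y|$. It vanishes for $|y|\ge x+c$, equals $c$ for $x\ge|y|+c$, and is at least $\min(x,c-|y|)$.

Write $e_j=s_j|e_j|$ with independent uniform signs $s_j$. Let $\mathcal G_j$ be generated by all the $|e_i|$ and by the signs $s_i$, $i<j$. For $k\ge0$, put $V_k=\epsilon_k-\rho^ke_0$ and

$$b_k=E\{s_0\psi_c(\epsilon_k)\mid\mathcal G_0\}=E\{\bar\psi(\rho^k|e_0|,V_k)\mid\mathcal G_0\},\qquad 0\le b_k\le\psi_c(\rho^k|e_0|).\tag{A.2}$$

We use a martingale decomposition, as in Hannan (1973), but in the signs only. The increment of $E\{\psi_c(\epsilon_i)\mid\mathcal G_j\}$ from $j$ to $j+1$ is $s_jE\{s_j\psi_c(\epsilon_i)\mid\mathcal G_j\}$. Also $|E\{\psi_c(\epsilon_i)\mid\mathcal G_j\}|\le\rho^{i-j+1}|\epsilon_{j-1}|$, which tends to zero in $L^2$ as $j\to-\infty$. Orthogonality and stationarity give $\gamma_l=\sum_{k\ge0}Eb_kb_{k+l}$ for $l\ge0$. Hence

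$$S(\zeta)=E\Big|\sum_{k\ge0}b_k\zeta^k\Big|^2 .\tag{A.3}$$

This holds for every symmetric innovation law with finite variance and every clipping point $c$.

**Lemma A.2.** *If $\alpha\le1/4$, then $q\le2c$. If $\alpha\le1/3$, then $q\le4c$. If $f$ is unimodal, then $q\le c$ for every $\alpha$.*

**Proof.** Scale so that $c=1$. Let $Y=\rho\epsilon_{-1}$ and $h(y)=P(|y+e|\le1)$, so that $Eh(Y)=1-\tau=P(|e|\le q)$. In the unimodal case $h(y)\le h(0)$, which gives $q\le1$.

Suppose $q>2$, and put $a=P(|e|\le2)<1-\tau$. Then $h(y)\le a$ for $|y|\le1$, and $h(y)\le1/2$ for $|y|>1$. This contradicts $Eh(Y)=1-\tau$ if $\tau\le1/2$.

Suppose next that $1/2<\tau\le2/3$ and $q>4$. Then $h(y)\le(1-\tau)/2\le(1-a)/2$ for $1<|y|\le3$, and $h(y)\le(1-a)/2$ for $|y|>3$. With $r=P(|Y|>1)<\tau$, we obtain

$$1-\tau\le a(1-r)+r(1-a)/2 .$$

The right side is affine in $r$. It is less than $1-\tau$ at $r=0$, and equals $\tau/2+a(1-3\tau/2)\le1-\tau$ at $r=\tau$. This is again a contradiction. ∎

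### A.2. The upper bounds

We describe bounded symmetric laws, to be convolved with $N(0,\sigma^2)$. The convolution satisfies (a1) and preserves symmetric unimodality. As $\sigma\to0$ along a subsequence, the clipping points converge to limits $q$ and $c$. Since $|\gamma_k|\le c\rho^kE|\epsilon|$ for $k\ge0$, the quantities $A$ and $S$ converge to their values for the bounded law with these clipping points. For the bounded law, $P(|\epsilon|>c_2)<\tau$ forces $c\le c_2$, and $P(|\epsilon|\ge c_1)>\tau$ forces $c\ge c_1$. The same applies to $e$ and $q$.

In each example $\rho\le1/3$ and $|e|\le1/\rho$. With $\eta=\rho/(1-\rho)$, this gives

$$|\rho\epsilon_{-1}|\le1+\eta,\qquad|\epsilon_0-e_0-\rho e_{-1}|\le\eta,\qquad\sum_{k\ge2}b_k\le\eta .$$

**Proof of Theorem 3.2(i).** For normal innovations, $\gamma_0=A/(1-\rho^2)$, and the Hermite expansion gives $\gamma_k\le\rho^{|k|}\gamma_0$. So $T(1)\le A$. This proves the bound 1, and settles $\rho>1/3$.

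For $\rho\le1/3$, let $|e|$ equal $1/\rho$, $2$ and $0$ with probabilities $u$, $\delta$ and $1-u-\delta$. Here $\delta$ is small and $u=\tau-\delta+\tau\delta/4$. Since $u<\tau<u+\delta$, we have $q=2$ and $A=4(u+\delta)$.

If $e_0\ne0$, then $|\epsilon_0|\ge1-\eta$. If $e_0=0$, or if $|e_0|=2$ and $\rho e_{-1}=-e_0/2$, then $|\epsilon_0|\le1+\eta$. Therefore

$$P(|\epsilon|\ge1-\eta)\ge u+\delta>\tau>u+\delta-u\delta/2\ge P(|\epsilon|>1+\eta),$$

and $|c-1|\le\eta$.

On $\{|e_0|=1/\rho\}$ we have $b_0=c$ and $0\le b_1\le c$. If also $e_1=0$, then $|V_1|\le\eta$, so $b_1\ge c-\eta$. Thus $|\sum(-1)^kb_k|\le I(e_1\ne0)+2\eta$ on $\{|e_0|=1/\rho\}$. The sum is at most 3 in absolute value on $\{|e_0|=2\}$, and vanishes on $\{e_0=0\}$. By (A.3) and Minkowski's inequality,

$$S(-1)\le u(\sqrt{u+\delta}+2\eta)^2+9\delta .$$

Letting $\delta\to0$ gives

$$\kappa(\alpha,\rho)^{1/2}\le\tfrac12(1+\rho)(\sqrt\tau+2\eta)\le\sqrt{\alpha/2}+3\rho .\qquad∎$$

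**Proof of Theorem 3.2(ii).** Let $\theta=1-\tau<1/3$. Let $|e|$ equal $0$, $1$ and $1/\rho$ with probabilities $p_0$, $p_1$ and $p_2=(1-3\theta)/2$. At $p_0=\theta$,

$$p_0(1-p_2)+p_1p_2/2=\theta+(1-3\theta)^2/8 .$$

So we may fix $p_0<\theta$ for which the left side still exceeds $\theta$. Then $q\ge1$ and $A\ge\tau$.

The left side is the probability that either $e_0=0$ and $|e_{-1}|\le1$, or $|e_0|=1$ and $\rho e_{-1}=-e_0$. In both cases $|\epsilon_0|\le2\eta$. Hence $c\le2\eta$, and $S(\zeta)\le(2c+\eta)^2\le25\eta^2$ for every $\zeta$. ∎

**Proof of the upper bound in Theorem 3.5.** Let $e$ be uniform on $[-1/\rho,1/\rho]$ with probability $\tau'=\tau/(1-\rho)$, and zero otherwise. Then $q=1$. For small $\rho$,

$$P(|\epsilon|>1+\eta)=\tau'\{1-\rho(1+\eta)\}<\tau,$$

so $1\le c\le1+\eta$ by Lemma A.2. On $\{e_0\ne0\}$ write $|e_0|=U/\rho$, with $U$ uniform on $(0,1)$. As $\rho\to0$, we have $b_0\to1$ and $b_1-UI(e_1=0)\to0$ in probability on this event. Thus $A\to\tau$ and $T(-1)\to\tau\{\tau+(1-\tau)/3\}$. The ratio tends to $(1+4\alpha)/3$. ∎

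### A.3. The lower bounds

Scale so that $c=1$, and write $\psi=\psi_1$. The next lemma is the tool for $\rho$ away from zero. Its first part adapts the Eneström–Kakeya argument for power series with decreasing coefficients.

**Lemma A.3.** *Let $m\ge0$ and $\lambda>0$. Suppose that $P(|V|\le1)\ge2\lambda$ whenever $V$ is obtained from $\sum_{k\ge0}\rho^ke_{-k}$ by deleting one or two terms with $k\ge m$. Put $t=|1-\zeta|/(1-\rho)$ and*

$$J=E\{\psi_q(|e|)\,\bar\psi(\rho^m|e|,\rho^m|e'|)\},$$

*where $e'$ is an independent copy of $e$. Then*

$$T(\zeta)\ge\frac1A\Big(\frac{\lambda\rho tJ}{1+\sqrt{1+t^2}}\Big)^2.\tag{A.4}$$

*For every integer $\ell\ge2$ with $\ell t\le2$,*

$$T(\zeta)\ge\Big(\lambda\rho^m-1+\sqrt{1-\ell^2t^2/4}\Big)_+^2\,E\{\psi(e)^2;\ |e|\le\rho^{-\ell}\}.\tag{A.5}$$

**Proof.** For $V$ as in the hypothesis and $|y|\le1$, symmetry gives $P(|V+y|\le1)\ge\lambda$. Integrating in $y$,

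$$E\{\psi(V+y_1)-\psi(V+y_2)\}\ge\lambda\{\psi(y_1)-\psi(y_2)\},\qquad y_1\ge y_2.\tag{A.6}$$

Let $H(y)=\sum_{k\ge0}\psi(\rho^ky)$ and $N(y)=\min\{k\ge0:\rho^k|y|\le1\}$. The derivative of $\psi(\rho^ky)$ in $y$ is $\rho^kI\{k\ge N(y)\}$ almost everywhere.

*Proof of (A.4).* Assume $\zeta\ne1$, and write $w=\psi_q$. Put

$$B_k=Ew(e_0)\psi(\epsilon_k)=Ew(|e_0|)b_k,\qquad\Delta_k=B_k-B_{k+1}.$$

By (A.3) and the Cauchy–Schwarz inequality,

$$|1-\zeta|\sqrt{AS(\zeta)}\ge\Big|(1-\zeta)\sum_kB_k\zeta^k\Big|\ge\sum_k\Delta_k(1-\mathrm{Re}\,\zeta^{k+1}).\tag{A.7}$$

Let $U=e+\rho e'$ and $U'=e'+\rho e$. Let $V$ be the series with the terms $k$ and $k+1$ deleted, independent of $(e,e')$. Exchanging these two innovations gives

$$\Delta_k=\tfrac12E\big[\{w(e)-w(e')\}\{\psi(V+\rho^kU)-\psi(V+\rho^kU')\}\big].$$

Since $U-U'=(1-\rho)(e-e')$, the integrand is nonnegative, and so $\Delta_k\ge0$. For $k\ge m$, (A.6) gives

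$$\Delta_k\ge\frac\lambda2E\Big[\{w(e)-w(e')\}\int_{U'}^U\rho^kI\{k\ge N(y)\}\,dy\Big].$$

Put $\vartheta=1-(1-\rho)/|1-\rho\zeta|$. Summing geometric series shows that, for every $j$,

$$\sum_{k\ge j}\rho^k(1-\mathrm{Re}\,\zeta^{k+1})\ge\vartheta\sum_{k\ge j}\rho^k .$$

Apply this with $j=\max\{m,N(y)\}$, and exchange $e$ and $e'$ once more. The right side of (A.7) is then at least

$$\lambda\vartheta\,E\big[w(e)\{H(\rho^mU)-H(\rho^mU')\}\big].$$

Let $\bar H(x,y)=\sum_k\bar\psi(\rho^kx,\rho^ky)$, $x=\rho^m|e|$ and $y=\rho^m|e'|$. After averaging over signs, the last expectation is $E[w(|e|)\{\bar H(x,\rho y)-\bar H(\rho x,y)\}]$. Since $\bar H$ is nonincreasing in its second argument,

$$\bar H(x,\rho y)-\bar H(\rho x,y)\ge\bar H(x,y)-\bar H(\rho x,\rho y)=\bar\psi(x,y).$$

So the expectation is at least $J$. Finally, $|1-\rho\zeta|^2=(1-\rho)^2(1+\rho t^2)$, which gives

$$\vartheta\,\frac{|1-\rho\zeta|}{|1-\zeta|}=\frac{\rho t}{1+\sqrt{1+\rho t^2}} .$$

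This proves (A.4).

*Proof of (A.5).* Fix $0<x\le\rho^{-\ell}$, and let $g_k=E(b_k\mid|e_0|=x)$. By (A.2) and (A.6), $0\le g_k\le\psi(\rho^kx)$ for all $k$, and $g_k\ge\lambda\psi(\rho^kx)$ for $k\ge m$. By concavity of $H$ on $[0,\infty)$,

$$\sum_kg_k\ge\lambda H(\rho^mx)\ge\lambda\rho^mH(x).$$

Let $K$ have the distribution $P(K=k)=\psi(\rho^kx)/H(x)$. Since $\psi(\rho^kx)=\int_0^x\rho^kI\{k\ge N(y)\}dy$, the variable $K$ is distributed as the sum of a variable in $[0,\ell]$ and an independent geometric variable. Hence

$$\mathrm{Var}\,K\le\frac{\ell^2}4+\frac\rho{(1-\rho)^2}\le\frac{\ell^2}{4(1-\rho)^2}.$$

With $K'$ an independent copy of $K$,

$$1-|E\zeta^K|^2=\tfrac12E|\zeta^K-\zeta^{K'}|^2\le|1-\zeta|^2\,\mathrm{Var}\,K\le\ell^2t^2/4 .$$

The triangle inequality now gives

$$\Big|\sum_kg_k\zeta^k\Big|\ge H(x)|E\zeta^K|-\Big(H(x)-\sum_kg_k\Big)\ge H(x)\Big(\sqrt{1-\ell^2t^2/4}-1+\lambda\rho^m\Big).$$

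Also $|1-\rho\zeta|H(x)\ge(1-\rho)H(x)\ge\psi(x)$. Apply Jensen's inequality to (A.3), conditionally on $|e_0|$. ∎

For $\rho\le1/20$ we work directly with

$$W=(1-\rho\zeta)\sum_kb_k\zeta^k,\qquad T(\zeta)=E|W|^2 .$$

Suppose that $|\epsilon_{-1}|\le1$ and $x=|e_0|\le1/(4\rho)$. Then $b_0\ge(1-\rho)\psi(x)$ and $\sum_{k\ge1}b_k\le\rho x/(1-\rho)$. So $|W|\ge(1-\rho)^2\psi(x)-\rho x\ge0.65\,\psi(x)$. Consequently, for $\rho\le1/20$ and $L\le1/(4\rho)$,

$$E(|W|^2;\ |e_0|\le L)\ge0.42(1-\tau)\,E\{\psi(e)^2;\ |e|\le L\}.\tag{A.8}$$

In particular, $L=5$ is allowed.

**Proof of Theorem 3.2(iii).** Here $\tau\le1/10$. By Lemma A.2, $q\le2$, so $\psi(e)^2\ge\psi_q(e)^2/4$.

*The bound $\rho^2/500$.* We use Lévy's inequalities for independent symmetric summands. Any subsum of $\sum\rho^ke_{-k}$ exceeds 1 in absolute value with probability at most $2\tau$, and so does the largest term. Thus Lemma A.3 applies with $m=0$ and $\lambda=2/5$.

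Since $P(|e'|\le1)\ge4/5$ and $\bar\psi(x,1)=\min(x,2)/2$, we have $J\ge2A/5$. For $t\ge5/8$, (A.4) gives

$$T\ge\Big(\frac{4}{25}\cdot\frac5{8+\sqrt{89}}\Big)^2\rho^2A>\frac{\rho^2A}{500}.$$

For $t\le5/8$, let $\nu=P(|e|>\rho^{-2})$. The bound on the largest term gives $1-(1-\nu)^3\le2\tau\le1/5$. It follows first that $\nu\le0.072$, and then that $\nu\le0.72\tau$. Therefore

$$E\{\psi(e)^2;\ |e|\le\rho^{-2}\}\ge(A-q^2\nu)/4\ge0.07A .$$

Now (A.5) with $\ell=2$ gives $T\ge(0.18)^2(0.07)A>A/500$. Lemma A.1 completes this part.

*The bound $\alpha/2$.* Let $\rho\le1/20$, and put

$$u=P(|e|\ge5),\qquad v=\tau-u=P(q\le|e|<5),\qquad Y=\rho\epsilon_{-1},\qquad r=P(|Y|>3).$$

By (A.8),

$$E(|W|^2;\ |e_0|<5)\ge\tfrac3{32}\{E(e^2;|e|<q)+q^2v\}.\tag{A.9}$$

If $|Y|\le3$, then $|\epsilon_0|>1$ whenever $|e_0|\ge5$. If $|Y|>3$, then $|\epsilon_0|>1$ whenever $|e_0|\le q$ or $e_0$ has the sign of $Y$. Hence $\tau\ge(1-r)u+r(1-\tau/2)$, which gives $v\ge0.85r$. Define

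$$E_0=\{|Y|\le3,\ 5\le|e_0|\le3+3/\rho\}.$$

The conditions $|Y|\le3$ and $|e_0|>3+3/\rho$ together imply $\rho|\epsilon_0|>3$. Therefore

$$P(E_0)\ge(1-r)u-r\ge u-1.3v .\tag{A.10}$$

On $E_0$ we have $b_0=1$, $\rho|e_0|\le3.15$, and $\sum_{k\ge j}b_k\le4\rho^{j-1}$ for $j\ge1$. We claim that $E(|W|^2;E_0)\ge uP(E_0)$.

If $\mathrm{Re}\,\zeta\ge-2^{-1/2}$, then $|1+b_1\zeta|\ge2^{-1/2}$. On $E_0$ this gives $|W|^2\ge\{0.95(2^{-1/2}-0.2)\}^2>0.2>u$, which proves the claim in this case.

If $\mathrm{Re}\,\zeta<-2^{-1/2}$, consider $E_0\cap\{|e_1|\ge5\}$, an event of probability $uP(E_0)$. There $|V_1|\ge4.85>\rho|e_0|+1$, so $b_1=0$. Since $\mathrm{Re}\,\zeta^2>0$,

$$|W|\ge(1+2^{-1/2}\rho)(1-4\rho^2)\ge1,$$

and the claim follows again.

By (A.10), $uP(E_0)\ge\tau^2-3.3\tau v\ge\tau^2-0.33v$. Adding (A.9), and using $q^2/4\le1$, we obtain

$$T\ge\tfrac3{32}\{E(e^2;|e|<q)+q^2v\}+\tfrac{q^2}4(\tau^2-0.33v)\ge\tfrac\tau4\{E(e^2;|e|<q)+\tau q^2\}=\tfrac\alpha2A .\qquad∎$$

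**Lemma A.4.** *For each $\bar\alpha<1/2$ there is $c(\bar\alpha)>0$ such that $T\ge c(\bar\alpha)A$ whenever $1/20\le\alpha\le\bar\alpha$ and $q\le4$.*

**Proof.** Let $\nu=\min(1/10,\,1-2\bar\alpha)/4$, so that $\tau$ and $1-\tau$ are both at least $4\nu$. Define $q'$ by $P(|e|>q')=\nu$. Choose $m\ge2$ with $(m\nu)^{-1/2}\le\nu/2$.

The number $G$ of indices $k<m$ with $|e_{-k}|>q'$ is binomial with parameters $m$ and $\nu$. Each corresponding term $\rho^ke_{-k}$ exceeds $\rho^mq'$ in absolute value. Take any subsum containing all terms with $k<m$, and condition on the magnitudes. By the Littlewood–Offord bound of Erdős (1945), the subsum lies in a given closed interval of length $2\rho^mq'$ with probability at most

$$E\Big\{\binom{G}{\lfloor G/2\rfloor}2^{-G}\Big\}\le E(G+1)^{-1/2}\le(m\nu)^{-1/2}\le\nu/2 .$$

Since $P(|\epsilon|\le1)\ge4\nu$, it follows that $\rho^mq'<1$. For $V$ as in Lemma A.3, we have $P(|V|\le1+2\rho^mq')\ge4\nu-2\nu$. Removing two intervals of length $2\rho^mq'$ leaves $P(|V|\le1)\ge\nu$. So Lemma A.3 applies with $\lambda=\nu/2$.

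*Case $\rho\ge1/20$.* Restricting the expectation $J$ to $|e'|\le q\le|e|$ gives

$$J\ge16\nu^2q\min(\rho^mq,1/2)\ge2\nu^2\rho^mA .$$

Also $E\{\psi(e)^2;|e|\le\rho^{-m}\}\ge3\nu\min(q,1)^2\ge3\nu A/16$. Use (A.5) with $\ell=m$ when $m^2t^2\le2\lambda20^{-m}$. Its bracket is then at least $\lambda20^{-m}/2$. Use (A.4) for all other $t$.

*Case $\rho\le1/20$.* If $P(q\le|e|<5)\ge\nu$, the claim follows from (A.8). Otherwise $P(5\le|e|\le q')\ge2\nu$, and the event

$$|\epsilon_{-1}|\le1,\qquad5\le|e_0|\le|e_1|\le q',\qquad|e_j|\le q\quad(2\le j\le m)$$

has probability at least $2\nu^2(4\nu)^m$.

On this event $b_0=1$, and $|V_k|\ge\rho^{k-1}|e_1|-5$ for $1\le k\le m$. For such $k$, $b_k$ vanishes unless $\rho^k|e_1|<6\rho/(1-\rho)$. The last inequality holds automatically for $k>m$, because $\rho^mq'<1$. Since $b_k\le\rho^k|e_1|$, we obtain

$$\sum_{k\ge1}b_k\le6\rho/(1-\rho)^2<1/3 .$$

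Thus $|W|\ge1/2$ on the event. As $A\le16$, the claim follows. ∎

**Proof of Theorem 3.2(iv).** Combine Lemmas A.1, A.2 and A.4 with $\bar\alpha=1/3$. ∎

**Proof of the lower bound in Theorem 3.5.** By Lemma A.2, $q\le1$. Lemma A.4 covers $\alpha\ge1/20$, and Theorem 3.2(iii) covers $\alpha\le1/20$ with $\rho\ge1/20$.

In the remaining case, (A.10) gives

$$P(q\le|e|\le3+3/\rho)\ge v+u-1.3v\ge0.7\tau .$$

Since $f$ is nonincreasing on $(0,\infty)$,

$$P\Big(q\le|e|\le\frac1{4\rho}\Big)\ge0.7\tau\,\frac{1-4\rho}{12(1+\rho)}\ge0.04\tau .$$

Then (A.8) with $L=1/(4\rho)$ gives $T\ge\frac38\{E(e^2;|e|<q)+0.04\tau q^2\}\ge0.015A$. Lemma A.1 completes the proof. ∎
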